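# Hölder subgradients at constrained minima: an exact necessary condition

Claude

*Autonomous unpublished manuscript*

We consider programs in a normed space with finitely many inequality and equality constraints, whose data are locally Hölder of degree $\alpha$, $0<\alpha\le1$. From the upper and lower $\alpha$-Hölder directional derivatives of the data at a point we build a simplicial complex. We prove that, at a local solution, a certain piecewise linear map on a subcomplex extends to the whole complex without zeros. No directional differentiability, semicontinuity of subgradients or constraint qualification is assumed. In separable spaces the condition is exact: every family of derivatives satisfying it is attained at the solution of some Hölder program.

For these programs the condition implies the rule of Khanh and Luan and, when $\alpha=1$, the sum forms of the multiplier rules of Clarke and Ioffe. It is metric as well as topological: we give data on the unit sphere of $\mathbf R^3$ which occur as $\alpha$-Hölder derivatives at a solution if and only if $\alpha\le 1/2$.

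## 1. Introduction

A first-order necessary condition restricts the derivatives that an objective and its constraints can have at a minimum. For nonsmooth problems many such restrictions are known, and equality constraints are the main source of difficulty.

Clarke [3] proved a multiplier rule for Lipschitz data in terms of *generalized gradients*. Halkin [8] used Brouwer's theorem to treat continuous data differentiable only at the solution, and Ye [18] combined the two kinds of assumptions. Ioffe [11] replaced generalized gradients by the smaller *Michel–Penot subdifferentials*. Bachir and Lyu [1] obtained rules with *Dini derivatives* when the equality constraints are smooth. Directionally differentiable equality constraints were treated, under regularity assumptions, by Polyakova [17] and Dolgopolik [4] with *quasidifferentials*, and by Mao and Ye [14] with directional constructions. Without the Lipschitz property there are *fuzzy* and *limiting* rules [2], [13], [16], which use subgradients at nearby points.

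For Hölder data Khanh and Luan [12] introduced the *$\alpha$-Hölder subgradient* $\partial_\alpha f$, a set of odd nonlinear functionals. Their main result, Theorem 3.2, concerns a problem in a Banach space with objective $g_0$ and constraints $g_i\le0$, $h_j=0$. It assumes $\alpha$-subdifferentiability near the solution $\bar x$ and upper Hausdorff semicontinuity of the subgradient maps. Its conclusion is that the support functional of the union of the sets $\partial_\alpha g_i(\bar x)$ and $\partial_\alpha|h_j|(\bar x)$ is nonnegative. When there is an equality constraint, this holds at every feasible point, because $0\in\partial_\alpha|h_j|(\bar x)$.

Here we determine, in separable normed spaces, exactly which upper and lower $\alpha$-Hölder derivatives the objective and the active constraints can have at a solution (Theorem 3.1). The condition is necessary in every normed space. It rests on a simple distinction. A positive lower derivative forces a sign on a ball of directions at *all* small scales, while a positive upper derivative forces it along *some* sequence of scales. The radii depend on $\alpha$, and the intersection pattern of these balls turns out to contain all the information.

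We deduce a Borsuk–Ulam form of Lagrange's rule which strengthens the theorem of [12], a bound on the oscillation of an equality constraint, and a closed form of the condition for a single equality constraint. Example 3.6 shows that, even for Lipschitz data, the condition rejects points accepted by the Clarke, Michel–Penot and limiting Fritz John rules. These points are also accepted by every test that uses only the signs of the derivatives or upper bounds for them.

The topological tools are classical. Extendability of maps into a sphere is a known test for zeros that survive uniform perturbations; see Franek and Krčál [6, Lemma 3.3]. Melikhov [15, Example 1.9] showed that a path of zero-free approximations is a stronger requirement than a sequence of them. Best possible conditions on derivatives were studied, for constraint qualifications, by Hurwicz and Richter [10].

## 2. Hölder profiles and descent configurations

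Let $X\ne\{0\}$ be a real normed space, $0<\alpha\le1$ and $a_+=\max\{a,0\}$. "Hölder" always means Hölder of degree $\alpha$, and "homogeneous" means positively homogeneous of degree $\alpha$. If $f$ is Hölder near $x$, then

$$f_\alpha(x;v)=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}{t^\alpha}$$

is homogeneous and Hölder in $v$, with the same constant. The corresponding lower limit is $-(-f)_\alpha(x;v)$.

As in [12], $\phi^\alpha$ is the set of continuous, odd, homogeneous functionals bounded on the unit ball, and

$$\partial_\alpha f(x)=\{\varphi\in\phi^\alpha:\ \varphi\le f_\alpha(x;\cdot)\}.$$

If this set is nonempty, $f$ is called *$\alpha$-subdifferentiable* at $x$. In that case $f_\alpha(x;\cdot)$ is its support functional [12, Theorem 2.10], so the two objects determine each other. For equality constraints we shall also use the two-sided subgradient

$$\partial^s_\alpha f(x)=\{\varphi\in\phi^\alpha:\ \varphi(v)\le\max\{f_\alpha(x;v),(-f)_\alpha(x;-v)\}\ \text{ for all }v\}.$$

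If $\alpha=1$ and $f$ is Gâteaux differentiable at $x$, both sets consist of the derivative alone.

LEMMA 2.1. *Let $R$ be homogeneous and Hölder, with $R(v)+R(-v)\ge0$ for all $v$. Then there is $\varphi\in\phi^\alpha$ such that $\varphi\le R$, and $R(v)<0$ whenever $\varphi(v)<0$.*

Proof. Put $\varphi(v)=\min\{R(v),0\}-\min\{R(-v),0\}$. If $R(v)<0$, then $\varphi(v)=R(v)$. Otherwise $0\le\varphi(v)\le R(v)$. ∎

Fix integers $r\ge1$, $m\ge0$, and put $N=r+m$, $\Sigma=\{\pm1,\dots,\pm N\}$. The first $r$ coordinates of $\mathbf R^N$ will correspond to the objective and the active inequalities, and the last $m$ to the equalities. For $y\in\mathbf R^N$ write $y_{-k}=-y_k$ and $\hat y=(y_{r+1},\dots,y_N)$, and let

$$C=\{y\in\mathbf R^N:\ y_1\le0,\dots,y_r\le0,\ \hat y=0\}.$$

DEFINITION 2.2. A *profile* is a family $P=(P_k)_{k\in\Sigma}$ of homogeneous Hölder functionals on $X$ such that $Q_k:=-P_{-k}\le P_k$ for all $k$. If $f:X\to\mathbf R^N$ is Hölder near $x$, its profile at $x$ is $P_k=(f_k)_\alpha(x;\cdot)$.

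Thus $P_k$ and $Q_k$ stand for the upper and lower derivatives of $f_k$. Let $K>0$ be a common Hölder constant of the $P_k$, and let $0<c<1/K$. We introduce two kinds of labelled balls, of *type* $k\in\Sigma$ and with *centre* $v\in X$.

- A *firm ball* is a pair $(k,v)$ with $Q_k(v)>0$. Its points are the $u\in X$ with $\|u-v\|^\alpha<cQ_k(v)$.
- A *loose ball* is a triple $(k,v,V)$ with $P_k(v)>0$ and $V\subset X$ finite. Its points are the $u\in X$ with $\|u-v\|^\alpha<cP_k(v)$.

Since $cK<1$,

$$Q_k>0\ \text{ on every firm ball of type }k,\qquad P_k>0\ \text{ on every ball of type }k.\tag{1}$$

In particular, a firm ball of type $k$ meets no ball of type $-k$.

A finite set of balls is *compatible* if all of them are firm, or if exactly one, say $(k,v,V)$, is loose and the centres of the others belong to $V$. A *descent configuration* is a compatible set of balls which have a common point and include each of the types $-1,\dots,-r$. Let $\mathcal D$ be the set of descent configurations, ordered by inclusion.

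No configuration contains two opposite types. So for $\sigma\in\mathcal D$ we may define $e(\sigma)\in\mathbf R^m$ by

$$e_j(\sigma)=\begin{cases}\pm1&\text{if $\sigma$ contains a ball of type }\pm(r+j),\\ 0&\text{otherwise.}\end{cases}$$

Put $\mathcal D_0=\{\sigma\in\mathcal D:e(\sigma)\ne0\}$. Let $|\mathcal D|$ be the simplicial complex, with the weak topology, whose simplices are the finite chains in $\mathcal D$. The chains in $\mathcal D_0$ form a subcomplex $|\mathcal D_0|$, over whose simplices we extend $e$ affinely. This map has no zeros, because a nonzero coordinate of $e$ at the least member of a chain has the same value at all its members.

DEFINITION 2.3. The profile $P$ is *stationary with constant $c$* if $e:|\mathcal D_0|\to\mathbf R^m\setminus\{0\}$ has a continuous extension $\mu:|\mathcal D|\to\mathbf R^m\setminus\{0\}$. It is *stationary* if this holds for some $K$ and $c$ as above.

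For $m=0$ this says that $\mathcal D$ is empty. For $m=1$ it says that $e$ does not take both values $\pm1$ in one component of $|\mathcal D|$.

LEMMA 2.4. *Suppose that $\mu^*:|\mathcal D|\to\mathbf R^m\setminus\{0\}$ is continuous, and that at each point of $|\mathcal D_0|$ one has $\mu^*_je_j>0$ for some $j$. Then $P$ is stationary with constant $c$.*

Proof. On $|\mathcal D_0|$ the linear homotopy from $\mu^*$ to $e$ avoids $0$. Apply the homotopy extension property of CW pairs [9, Proposition 0.16]. ∎

The next lemma passes from the complex back to $X$. Given $0<c'<c$, the *core* of a ball is the set obtained by replacing $c$ with $c'$ in its definition.

LEMMA 2.5. *Let $P$ be stationary with constant $c$, and let $0<c'<c$. To each compatible set $\mathcal F$ and each system of weights $a\in[0,1]^{\mathcal F}$ one can assign a map $p^a:X\to\mathbf R^N\setminus C$ so that:*

a) *$p^a(u)$ is jointly continuous in $(a,u)$, and is unchanged when balls of weight $0$ are deleted from $\mathcal F$;*

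b) *$p^a_k>0$ on the core of every ball of type $k$ and weight $1$.*

Proof. For every ball $B$ fix a continuous $\beta_B:X\to[0,1]$ equal to $1$ on its core and to $0$ outside $B$. Given $a$ and $u$, put

$$b_B=a_B\beta_B(u),\qquad \omega_k=\max\{b_B:\ B\in\mathcal F\text{ has type }k\},\qquad \delta=\min_{1\le i\le r}\omega_{-i},$$

where $\max\emptyset=0$. At most one of $\omega_k,\omega_{-k}$ is positive.

The sets $\sigma(s)=\{B\in\mathcal F:b_B\ge s\}$, $0<s\le1$, are nested and compatible, and their balls contain $u$. Hence $\sigma(s)\in\mathcal D$ exactly when $s\le\delta$. For a configuration $\sigma\subset\mathcal F$, the interval $\{s:\sigma(s)=\sigma\}$ has length

$$\ell_\sigma=\Big(\min_{B\in\sigma}b_B-\max_{B\in\mathcal F\setminus\sigma}b_B\Big)_+ .$$

So, when $\delta>0$, the numbers $\ell_\sigma/\delta$ are the barycentric coordinates of a point $z\in|\mathcal D|$ depending continuously on $(a,u)$. With $\mu$ as in Definition 2.3, define

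$$p^a_i(u)=\tfrac12-\omega_{-i},\qquad p^a_{r+j}(u)=\delta\mu_j(z)+(1-2\delta)_+\big(\omega_{r+j}-\omega_{-(r+j)}\big)$$

for $1\le i\le r$ and $1\le j\le m$. Here $\delta\mu_j(z)$ means $0$ if $\delta=0$. Since $z$ stays in a finite subcomplex, on which $\mu$ is bounded, a) holds.

If $p^a_i(u)\le0$ for all $1\le i\le r$, then $\delta\ge1/2$ and $\hat p^a(u)=\delta\mu(z)\ne0$. Thus $p^a$ avoids $C$.

To prove b), suppose that $b_B=1$ for a ball $B$ of type $k$. Then $\omega_k=1$ and $\omega_{-k}=0$. If $|k|\le r$, this gives $p_k^a(u)=1/2$. If $k=\pm(r+j)$, note that every $\sigma(s)$ contains $B$. Hence, for $\delta>0$, we have $z\in|\mathcal D_0|$ and $\mu_j(z)=e_j(z)=\pm1$. Therefore $p^a_k(u)=\delta+(1-2\delta)_+>0$. ∎

REMARK 2.6. Let $Z_k\subset\{P_k<0\}$, $k\in\Sigma$, be compact sets. There is a finite $V\subset X$ such that each $Z_k$ is covered by the cores of the firm balls of type $-k$ centred in $V$. If all firm balls centred in $V$ have weight $1$, then $p^a_k<0$ on $Z_k$ for every $k$.

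We now construct Hölder functionals with a prescribed stationary profile.

THEOREM 2.7. *Let $X$ be separable and $P$ be stationary. Then there is $f:X\to\mathbf R^N$, Hölder on bounded sets, such that $f(0)=0$, the profile of $f$ at $0$ is $P$, and $f(x)\notin C$ for all $x\ne0$.*

Proof. 1. *Choice of signs.* Fix $c'=c/2$ and a countable dense subset $S_0$ of the unit sphere. Let the sequence $(k_n,v_n)$, $n\ge1$, list each element of $\Sigma\times S_0$ infinitely often, and put $V_n=\{v_1,\dots,v_n\}$.

Let $a(n)$ give weight $1$ to all firm balls centred in $V_n$ and, if $P_{k_n}(v_n)>0$, to the loose ball $(k_n,v_n,V_n)$. All other balls get weight $0$. Join $a(n)$ to $a(n+1)$ in three steps: lower the weight of the old loose ball to $0$, raise the weights of the new firm balls, and raise the weight of the new loose ball. Each step takes place in a compatible set. Lemma 2.5 therefore gives a jointly continuous family $p^{a(s)}$, $s\ge1$.

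Put $t_n=8^{-n}$. Choose a continuous nonincreasing $s:(0,\infty)\to[1,\infty)$ equal to $n$ on $[t_n/2,2t_n]$. For $x\ne0$ let

$$q(x)=p^{a(s(\|x\|))}(x/\|x\|)\notin C .$$

The sets $U_k=\{x\ne0:q_k(x)>0\}$ are open, and $U_k\cap U_{-k}=\emptyset$. The functional

$$d_k(x)=\frac{2^\alpha}{c'}\operatorname{dist}(x,X\setminus U_k)^\alpha$$

is Hölder, vanishes at $0$, and is positive exactly on $U_k$.

If $\|v\|=1$, $0<\rho\le1$ and $\|x-tv\|<t\rho/2$, then

$$t/2\le\|x\|\le2t,\qquad \big\|x/\|x\|-v\big\|<\rho .$$

Take for $\rho$ the radius of a core centred at $v_n$, which is less than $1$ because $c'K<1$. Lemma 2.5 b) yields

$$d_k(tv_n)\ge Q_k(tv_n)\qquad(k\in\Sigma,\ 0<t\le t_n),\tag{2}$$

$$d_{k_n}(t_nv_n)\ge P_{k_n}(t_nv_n).\tag{3}$$

When the relevant ball does not exist, the right-hand side is nonpositive and the inequality is trivial.

2. *Choice of sizes.* Take $\chi:(0,\infty)\to[0,1]$ with $|\chi(t)-\chi(t')|\le|\log t-\log t'|$, such that $\chi(t_n)=1$ if $k_n>0$ and $\chi(t_n)=0$ if $k_n<0$. For $k>0$ put

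$$F_k(x)=Q_k(x)+\chi(\|x\|)\big(P_k(x)-Q_k(x)\big),\qquad F_k(0)=0,\qquad F_{-k}=-F_k .$$

Then $Q_k\le F_k\le P_k$ for all $k\in\Sigma$, and $F_{k_n}(t_nv_n)=P_{k_n}(t_nv_n)$. Each $F_k$ is Hölder. Indeed, $0\le P_k(x)-Q_k(x)\le2K\|x\|^\alpha$, and for $0<\|x\|\le\|x'\|$ we have

$$|\chi(\|x\|)-\chi(\|x'\|)|\le\min\{1,\|x-x'\|/\|x\|\}\le\|x-x'\|^\alpha/\|x\|^\alpha .$$

3. *The map $f$.* Let $A_k=\max\{-d_{-k},\min\{F_k,d_k\}\}$ be the projection of $F_k$ onto the interval $[-d_{-k},d_k]$, and put

$$f_k(x)=A_k(x)+\|x\|\big(d_k(x)-d_{-k}(x)\big).$$

Then $f_{-k}=-f_k$, $f(0)=0$, and $f$ is Hölder on bounded sets. For $x\neq0$, the number $f_k(x)$ is positive, zero or negative together with $q_k(x)$. Membership in $C$ depends only on signs, so $f(x)\notin C$.

The term added to $A_k$ is $O(\|x\|^{1+\alpha})$ and does not affect the profile. Let $v\in S_0$ and $k\in\Sigma$. By (2), applied to $-k$, for all small $t$ we have

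$$A_k(tv)\le\max\{-d_{-k}(tv),P_k(tv)\}=P_k(tv).$$

By (3), $A_k(t_nv)\ge P_k(t_nv)$ for the infinitely many $n$ with $(k_n,v_n)=(k,v)$. Hence $(f_k)_\alpha(0;v)=P_k(v)$. Both sides are continuous and homogeneous in $v$, so they agree on $X$. ∎

## 3. Applications in optimization

We turn to the problem

$$\begin{cases}\text{minimize } g_0(x),\\ g_i(x)\le0,\quad i=1,\dots,n,\\ h_j(x)=0,\quad j=1,\dots,m,\end{cases}\tag{A}$$

on the normed space $X$. Throughout, $\bar x$ is a feasible point near which all the data are Hölder. Let $f_1=g_0-g_0(\bar x)$, let $f_2,\dots,f_r$ be the inequality constraints active at $\bar x$, and let $f_{r+j}=h_j$. The *profile of* (A) *at* $\bar x$ is the profile $P$ of $f=(f_1,\dots,f_N)$.

THEOREM 3.1.

(i) *If $\bar x$ is a local solution of* (A), *then its profile is stationary. Every constant $0<c<1/K$ is admissible, where $K>0$ is a common Hölder constant of the $f_k$ near $\bar x$.*

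(ii) *If $X$ is separable, then every stationary profile is the profile at $0$ of a problem* (A) *whose data are Hölder on bounded sets and whose unique global solution is $0$.*

Proof. (i) Take a neighbourhood $U$ of $\bar x$ in which $\bar x$ is optimal, the inactive constraints hold, and the $f_k$ have Hölder constant $K$.

Let $B$ be a ball of type $k$ with centre $v$. Put $R=Q_k$ if $B$ is firm and $R=P_k$ if it is loose. For small $t>0$ we have $\bar x+tB\subset U$ and

$$f_k(\bar x+tu)\ge f_k(\bar x+tv)-cKt^\alpha R(v)\qquad(u\in B).$$

Since $cK<1$, the property

$$\bar x+tB\subset U\quad\text{and}\quad f_k>0\ \text{ on }\ \bar x+tB\tag{4}$$

holds for all small $t$ if $B$ is firm, and for some arbitrarily small $t$ if $B$ is loose.

For each firm $B$ choose $t_B>0$ so that (4) holds for $0<t\le t_B$. For each loose $B=(k,v,V)$ choose $t_B>0$ so that (4) holds at $t=t_B$, and so that $t_B\le t_{B'}$ for the finitely many firm balls $B'$ centred in $V$.

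For $\sigma\in\mathcal D$ let $t(\sigma)=\min_{B\in\sigma}t_B$, and let $u(\sigma)$ be a common point of the balls of $\sigma$. By compatibility, $t(\sigma)=t_B$ whenever $\sigma$ contains a loose ball $B$. Extend $t$ and $u$ affinely over the simplices of $|\mathcal D|$.

Let $z$ belong to the simplex of a chain with least member $\sigma$, and let $B\in\sigma$. Every member of the chain contains $B$. Hence $u(z)\in B$ by convexity, and $0<t(z)\le t_B$, with equality if $B$ is loose. By (4), the point $x(z)=\bar x+t(z)u(z)$ lies in $U$ and

$$f_k(x(z))>0\quad\text{for every type $k$ occurring in }\sigma.\tag{5}$$

In particular $f_1,\dots,f_r$ are negative at $x(z)$. By optimality,

$$\mu^*(z):=\big(h_1(x(z)),\dots,h_m(x(z))\big)\ne0 .$$

For $m=0$ this shows that $\mathcal D$ is empty. For $m\geq1$, (5) shows that the continuous map $\mu^*$ satisfies the hypothesis of Lemma 2.4.

(ii) Take $f$ from Theorem 2.7 and put $g_{i-1}=f_i$ for $1\le i\le r$, and $h_j=f_{r+j}$. Every feasible $x\ne0$ has $g_0(x)>0$, since $f(x)\notin C$. ∎

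Consequently, in a separable space, any property of profiles that holds at all local solutions of Hölder problems (A) follows from stationarity. This covers every condition expressed through the sets $\partial_\alpha(\pm f_k)(\bar x)$ and $\partial_\alpha|h_j|(\bar x)$, since the profile determines them. We make no such claim for conditions that use further information, such as subgradients at nearby points or derivatives of linear combinations of the data. Nor do we prove (ii) for nonseparable spaces.

Our first corollary is the direct extension of [12, Theorem 3.2]. It uses the Borsuk–Ulam theorem [7]: a continuous odd map from the unit sphere of an $(m+1)$-dimensional normed space into $\mathbf R^m$ has a zero.

COROLLARY 3.2. *Let the profile at $\bar x$ be stationary, and let $f_1,\dots,f_r$ be $\alpha$-subdifferentiable at $\bar x$. Then there are $\varphi_i\in\partial_\alpha f_i(\bar x)$, $1\le i\le r$, and $\psi_j\in\partial^s_\alpha h_j(\bar x)$, $1\le j\le m$, such that every $(m+1)$-dimensional subspace of $X$ contains a vector $v\ne0$ with*

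$$\psi_1(v)=\dots=\psi_m(v)=0,\qquad \min_i\varphi_i(v)\le0\le\max_i\varphi_i(v).\tag{6}$$

Proof. Obtain $\varphi_i$ from Lemma 2.1 with $R=P_i$. Its hypothesis holds because $P_i$ has an odd minorant. Obtain $\psi_j$ with $R(v)=\max\{P_{r+j}(v),P_{-(r+j)}(-v)\}$. Here the hypothesis follows from $P_k+P_{-k}\ge0$. Then $\varphi_i(v)<0$ implies $P_i(v)<0$, and $\pm\psi_j(v)<0$ implies $P_{\pm(r+j)}(v)<0$.

Suppose that (6) fails at every point of the unit sphere $S$ of an $(m+1)$-dimensional subspace. On $S$ put

$$\theta=(-\max_i\varphi_i-\varepsilon)_+,\qquad \Psi_j=(\psi_j-\varepsilon)_+-(-\psi_j-\varepsilon)_+ .$$

By compactness, for small $\varepsilon>0$ the quantities $\theta(v)$, $\theta(-v)$, $\Psi(v)$ never vanish together. Also $\theta(v)\theta(-v)=0$.

Apply Remark 2.6 to $Z_i=S\cap\{\varphi_i\le-\varepsilon\}$ and $Z_{\pm(r+j)}=S\cap\{\pm\psi_j\le-\varepsilon\}$. We get a continuous $p$ such that $\hat p\ne0$ wherever $\theta>0$, and $\langle\Psi,\hat p\rangle\ge0$ on $S$. The map

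$$\Phi(v)=\Psi(v)+\theta(v)\hat p(v)-\theta(-v)\hat p(-v)$$

is odd. If $\theta(v)>0$, then $\langle\Phi(v),\hat p(v)\rangle>0$, so $\Phi(\pm v)\ne0$. If $\theta(v)=\theta(-v)=0$, then $\Phi(v)=\Psi(v)\ne0$. This contradicts the Borsuk–Ulam theorem. ∎

For $m=0$, (6) gives $\max_i\varphi_i\ge0$ on $X$. This is the conclusion of [12, Theorem 3.2], with the inactive constraints omitted, and without completeness, semicontinuity or subdifferentiability at nearby points.

For $m\ge1$ that conclusion is automatic, whereas (6) is not. For example, when $r=1$ and the functionals are linear, the corollary says that $\varphi_1,\psi_1,\dots,\psi_m$ are linearly dependent, which is Lagrange's rule.

The next two corollaries use the Poincaré–Miranda theorem [7]: a continuous map $[-1,1]^m\to\mathbf R^m$ has a zero if, for each $j$, its $j$-th coordinate is positive on one of the faces $y_j=\pm1$ and negative on the other. The first corollary recovers constant multipliers by an argument in the spirit of [8].

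COROLLARY 3.3. *Let $P$ be stationary. For $1\le k\le r$ and for $r<|k|\le N$, let $\pi_k$ be a continuous sublinear functional such that $P_k<0$ wherever $\pi_k<0$. Then there are signs $\epsilon_j=\pm1$ and numbers $\lambda_1,\dots,\lambda_N\ge0$, not all zero, such that*

$$0\in\sum_{i=1}^r\lambda_i\,\partial\pi_i(0)+\sum_{j=1}^m\lambda_{r+j}\,\partial\pi_{\epsilon_j(r+j)}(0),$$

*where $\partial$ is the subdifferential of convex analysis.*

Proof. If finitely many real convex functionals on $X$ are nowhere simultaneously negative, some nontrivial nonnegative combination of them is nonnegative [5]. So, by the convex sum rule, failure of the assertion gives for each $\epsilon\in\{\pm1\}^m$ a vector $v_\epsilon$ at which all $\pi_i$ and $\pi_{\epsilon_j(r+j)}$ are negative. Put

$$\gamma(y)=\sum_\epsilon\Big(\prod_{j=1}^m\frac{1+\epsilon_jy_j}{2}\Big)v_\epsilon,\qquad y\in[-1,1]^m .$$

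By convexity of the $\pi_k$, we have $P_i(\gamma(y))<0$ for $1\le i\le r$, and $P_{\pm(r+j)}(\gamma(y))<0$ when $y_j=\pm1$. Remark 2.6 gives a continuous $p:X\to\mathbf R^N\setminus C$ whose coordinates satisfy the same inequalities. The Poincaré–Miranda theorem gives $y$ with $\hat p(\gamma(y))=0$. Then $p(\gamma(y))\in C$, a contradiction. ∎

For $\alpha=1$ one may take for $\pi_k$ the Michel–Penot or the Clarke directional derivative of $f_k$, since both majorize $P_k$. This gives the rules of [11] and [3] for (A), in the form with a sum of subdifferentials.

Corollaries 3.2 and 3.3 use firm balls only. The loose balls give restrictions of another kind, which bound the derivatives from above.

COROLLARY 3.4. *Let $P$ be stationary with constant $c$, and let $m\ge1$. Let $\gamma:[-1,1]^{m-1}\to X$ be continuous. Suppose that $P_i(\gamma(y))<0$ for all $y$ and $1\le i\le r$, and that $P_{\pm(r+j)}(\gamma(y))<0$ when $y_j=\pm1$, $1\le j<m$. Then for every $v\in X$*

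$$\min\{P_N(v),P_{-N}(v)\}\le c^{-1}\max_y\|\gamma(y)-v\|^\alpha .\tag{7}$$

Proof. Suppose that (7) fails. Then, for $c'<c$ close to $c$, the image of $\gamma$ lies in the cores of both loose balls $(\pm N,v,V)$, whatever $V$ is.

Choose $V$ by Remark 2.6 for the images of the cube and of its faces, and give weight $1$ to all firm balls centred in $V$. For $s\in[-1,1]$ give weight $s_+$ to $(N,v,V)$ and weight $(-s)_+$ to $(-N,v,V)$. At most one of these two weights is positive, so Lemma 2.5 yields a continuous family $p^s$.

The map $(y,s)\mapsto\hat p^s(\gamma(y))$ satisfies the Poincaré–Miranda conditions. At its zero we have $p^s(\gamma(y))\in C$, which is impossible. ∎

For one equality constraint and no active inequality, the whole condition has a closed form. We put $\operatorname{dist}(v,\emptyset)=+\infty$.

THEOREM 3.5. *Let $r=m=1$. A profile $P$ is stationary if and only if $\{P_1<0\}$ is the union of two disjoint open sets $\Omega_+,\Omega_-$, possibly empty, such that:*

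a) *$P_{-2}\le0$ on $\Omega_+$ and $P_2\le0$ on $\Omega_-$;*

b) *for the sets $E_\pm=\Omega_\pm\cup\{P_{\mp2}<0\}$ and some $L>0$,*

$$P_{-1}(v)\le L\max\{\operatorname{dist}(v,E_+),\operatorname{dist}(v,E_-)\}^\alpha\qquad\text{for all }v\in X .$$

Proof. Let $P$ be stationary, with constant $c$ and extension $\mu$. The sign of $\mu$ is the same at comparable configurations. If $P_1(u)<0$, the firm ball $(-1,u)$ alone is a configuration. Put $u$ in $\Omega_+$ or $\Omega_-$ according to the sign of $\mu$ there. Two such balls which overlap form a configuration together, so $\Omega_\pm$ are open.

If also $P_{\pm2}(u)>0$, adding the loose ball $(\pm2,u,\{u\})$ gives a configuration with $e=\pm1$. Hence $u\in\Omega_\pm$, which proves a).

Suppose that the set $\{u:\|u-v\|^\alpha<cP_{-1}(v)\}$ contains points $u_+\in E_+$ and $u_-\in E_-$. The loose ball $B=(-1,v,\{u_+,u_-\})$ forms a configuration of sign $+$ with a firm ball centred at $u_+$. It forms one of sign $-$ with a firm ball centred at $u_-$. Both contain the configuration $\{B\}$, a contradiction. So b) holds with $L=1/c$.

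Conversely, assume a) and b), and take $0<c<\min\{1/K,1/L\}$. By a), the sets $E_\pm$ are disjoint and $P_{\mp2}\le0$ on $E_\pm$. No ball of type $-1$ meets both sets: a firm one lies in $\Omega_+$ or in $\Omega_-$, and b) applies to a loose one. Give such a ball the sign $-1$ if it meets $E_-$, and $+1$ otherwise.

Let $\sigma\in\mathcal D$ have a common point $u$. If $\sigma$ contains a firm ball of type $-1$ or $\pm2$, then $u\in E_+\cup E_-$. All balls of type $-1$ in $\sigma$ then have the sign of the set containing $u$. By (1), this sign equals $e(\sigma)$ when $e(\sigma)\ne0$. If $\sigma$ contains no such firm ball, it has just one ball of type $-1$, and $e(\sigma)=0$.

In either case let $\mu(\sigma)$ be the common sign of its balls of type $-1$. Then $\mu$ is constant on chains, and so defines a continuous extension of $e$. ∎

The following example shows that the radii of the balls, and with them the exponent $\alpha$, cannot be removed from the condition.

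EXAMPLE 3.6. Let $X=\mathbf R^3$ be Euclidean, with points $(x,y,z)$, and let $q\ge1$. On the unit sphere put

$$\psi=(z-y^2)_+-(-z-y^2)_+,\qquad \eta=|y|^q,$$

and extend both functionals homogeneously. They are Hölder, being Lipschitz on the sphere. Take $r=1$, $m=2$ and

$$P_{\pm1}=\mp|x|^\alpha\operatorname{sgn}x,\qquad P_{\pm2}=\pm\psi,\qquad P_3=P_{-3}=\eta .$$

*This profile occurs at a local solution of a Hölder problem* (A) *if and only if $q\ge2\alpha$.*

By Theorem 3.1 we have to decide when $P$ is stationary. Suppose that it is. For $0<y<1$ let $v=(\sqrt{1-y^2},y,0)$ and $\gamma(s)=v-(0,0,2y^2s)$, $|s|\le1$. Then $P_1<0$ along $\gamma$, and $\pm\psi(\gamma(\pm1))<0$. Corollary 3.4 gives $y^q\le c^{-1}(2y^2)^\alpha$. Letting $y\downarrow0$ we get $q\ge2\alpha$.

Now let $q\ge2\alpha$, and take $0<c<1/K$ with $c^{1/\alpha}\le1/16$. All balls of types $\pm3$ are loose. We claim that none of them meets both $\{\psi>0\}$ and $\{\psi<0\}$.

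By homogeneity, let the centre $(x,y,z)$ be a unit vector, so that the radius $\rho$ is at most $y^2/16$. If the ball met both sets, radial projection would give unit vectors $(x_\pm,y_\pm,z_\pm)$ within $2\rho$ of the centre, with $z_+>y_+^2$ and $z_-<0$. This leads to the contradiction

$$y^2/4\ge4\rho\ge z_+-z_->(|y|-2\rho)^2\ge y^2/4 .$$

Assign the angle $\pm\pi/2$ to balls of type $\pm2$, and the angle $0$ to balls of type $3$. To a ball of type $-3$ assign $\pi$ if it meets $\{\psi>0\}$, and $-\pi$ otherwise. By (1) and the claim, the angles occurring in one configuration differ by at most $\pi/2$.

Let $\theta(\sigma)$ be the midpoint of the least and greatest of these angles, or $0$ if there are none. Extend $\theta$ affinely over $|\mathcal D|$. On a simplex of $|\mathcal D_0|$, it stays within $\pi/4$ of each angle occurring in the least member of the chain. Hence $\mu^*=(\sin\theta,\cos\theta)$ satisfies the hypothesis of Lemma 2.4, and $P$ is stationary. ∎

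For $q=1$ the profile therefore occurs at a solution exactly when $\alpha\le1/2$.

Finally, take $\alpha=q=1$. No Lipschitz problem has this profile at a local solution. The profile with $q=2$ does occur at a solution, although it has the same signs and is nowhere larger. So the case $q=1$ cannot be rejected by any necessary condition that depends only on the signs of the $P_k$, or that remains true when the $P_k$ are increased.

One problem with this profile at $0$ is

$$g_0(x,y,z)=-x,\qquad h_1=\psi,\qquad h_2(u)=\eta(u)\sin\log\|u\|,\quad h_2(0)=0 .$$

Since $\eta\ge0$, zero belongs to the Michel–Penot and Clarke subdifferentials of $h_2$ at $0$. Since $\psi$ vanishes on a nonempty open cone, zero also belongs to the limiting subdifferential of $h_1$ at $0$. Thus the Fritz John rules of [3], [11] and [16] all accept the origin, while Theorem 3.1 rejects it.
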